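# A Short Proof of Algorithmic Regularization in Overparametrized Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chen and Ding proved that gradient descent for asymmetric matrix factorization, started at a small random point, passes close to the best rank-$r$ approximation of the observed matrix. Their theorem allows any overparametrization and any nonzero singular value gap. We prove it, including its quantitative form, by two short inductions in operator norm. The main observation is that the residual, divided by the current factor, contracts from the first iteration onward. Escape from the origin and local convergence therefore need no separate analyses. The proof also removes a factor $\sqrt r$ from the error bound.

## 1 Introduction

Fix $X\in\mathbb R^{m\times n}$ and a width $k\ge1$. Gradient descent with stepsize $\eta>0$ on $\frac12\|FG^\top-X\|_{\mathrm F}^2$, over $F\in\mathbb R^{m\times k}$ and $G\in\mathbb R^{n\times k}$, is the iteration

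$$
F_{t+1}=F_t+\eta(X-F_tG_t^\top)G_t,\qquad G_{t+1}=G_t+\eta(X-F_tG_t^\top)^\top F_t. \tag{GD}
$$

For large $k$, the minimizers reproduce all of $X$, including any noise. Jiang, Chen and Ding [JCD] showed that a trajectory with small random initialization nevertheless spends a window of time near the best rank-$r$ approximation $X_r$. Stopping early thus acts as a rank constraint.

**Our results.** We give a new proof of Theorems 4.1 and 4.2 of [JCD] and of their explicit version, Theorem A.1. Our explicit statement has weaker hypotheses, a window containing the original one, and error constant $6$ in place of $8+4\sqrt{2r}$. The only result we quote is the standard tail bound for the norm of a Gaussian matrix.

**Analysis and challenges.** The original proof uses five propositions and ten auxiliary lemmas. Most of its length comes from two difficulties.

(i) *Asymmetry.* The signal parts of $F$ and $G$ must stay close. In [JCD], this is shown by expanding the squared Frobenius norm of their difference and simultaneously bounding the least eigenvalue of a residual matrix. We use the fact that the difference obeys a damped linear recursion driven by $F^\top F-G^\top G$. This matrix changes only at second order in $\eta$, and the triangle inequality closes the induction.

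(ii) *Cold start.* The residual hardly decreases while the factors are small. For this reason [JCD] follow a least singular value through two growth phases and then prove convergence in a third. We replace all three phases by one identity, Lemma 3.1.

## 2 Related work

The closest work is [JCD], which builds on the analysis by Ye and Du [YD] of the case $k=r=\operatorname{rank}X$. We keep the block decomposition and the symmetrized variables $A,B$ of [YD]. From [JCD] we keep the geometrically growing envelope for the error terms and the estimate of the blocks $J,K$.

Du, Hu and Lee [DHL] observed that gradient flow conserves $F^\top F-G^\top G$ and that gradient descent nearly does. This matrix is also central to the analyses of asymmetric matrix sensing in [SSX, W, XDD], which concern targets of exact rank $r$. In [SSX, W], the stepsize shrinks logarithmically with the initialization size. We avoid this by comparing the imbalance with the growing envelope.

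For symmetric problems, sequential recovery of components is studied in [JLLDL, CCES, MV]. The symmetric gradient flow reduces to a Riccati equation, which is classically linearized by inversion, and its closed form appears in [YD, MV]. That linearization motivated Lemma 3.1. We do not know an earlier use of the exact discrete identity in that lemma.

## 3 Intuition and the symmetric setting

Consider the scalar iteration $u_+=u+\eta(\sigma-u^2)u$. The residual $\sigma-u^2$ is almost constant while $u$ is near zero. The quotient $z=(\sigma-u^2)/u$, however, satisfies

$$
z_+=\Big(1-\eta u^2-\frac{\eta\sigma}{1+\eta(\sigma-u^2)}\Big)z .
$$

The multiplier is at most about $1-\eta\sigma$, whether $u$ is near $0$ or near $\sqrt\sigma$. The decay of $z$ expresses first the growth of $u$ and later its convergence.

This identity extends to rectangular matrices. Write $\|\cdot\|$ for the operator norm. If $S_1,S_2$ are positive semidefinite with norms at most $1/(2\eta)$, then

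$$
\|Z-\eta S_1Z-\eta ZS_2\|\le\big(1-\eta\lambda_{\min}(S_1)-\eta\lambda_{\min}(S_2)\big)\|Z\|, \tag{3.1}
$$

because the matrix on the left is $(\frac12I-\eta S_1)Z+Z(\frac12I-\eta S_2)$.

**Lemma 3.1.** *Let $\Sigma\in\mathbb R^{r\times r}$ be symmetric with $0\prec\sigma I\preceq\Sigma\preceq I$. Let $A\in\mathbb R^{r\times k}$ satisfy $\|A\|\le\frac65$, and let $0<\eta\le\frac1{100}$. Put $P=\Sigma-AA^\top$ and $\bar A=A+\eta PA$. If $P=AZ$, then there is a matrix $\bar Z$ with*

$$
\Sigma-\bar A\bar A^\top=\bar A\bar Z,\qquad \|\bar Z\|\le(1-\eta\sigma+2\eta^2)\|Z\|.
$$

*Proof.* Since $-AA^\top\preceq P\preceq\Sigma$, we have $\|P\|\le\frac32$. Hence $H=I+\eta P$ is invertible and $\|H^{-1}-I\|\le2\eta$. Define

$$
\bar Z=Z-\eta A^\top AZ-\eta ZH^{-1}\Sigma .
$$

Replacing $H^{-1}$ by $I$ changes $\bar Z$ by at most $2\eta^2\|Z\|$, so (3.1) gives the norm bound. Since $\bar A^\top=A^\top+\eta A^\top AZ$,

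$$
A(\bar A^\top+\bar Z)=AA^\top+P-\eta PH^{-1}\Sigma=(I-\eta PH^{-1})\Sigma=H^{-1}\Sigma .
$$

Multiplying on the left by $H$ gives $\bar A(\bar A^\top+\bar Z)=\Sigma$. ∎

## 4 Main results and analysis

### 4.1 Main theorems

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, extended by zeros. Fix $1\le r\le\min\{m,n,k\}$ with $\sigma_r>0$, and put $\kappa=\sigma_1/\sigma_r$ and $d=m+n+k$. As in [JCD], the initialization is

$$
(F_0,G_0)=\frac{\rho}{3\sqrt d}(\tilde F_0,\tilde G_0),
$$

where $\rho>0$ and the entries of $\tilde F_0,\tilde G_0$ are independent $\mathcal N(0,\sigma_1)$ variables.

The parameter $\delta\in(0,1)$ is a lower bound on the relative gap, written $\underline\delta$ in [JCD]. Set

$$
\gamma=1-\delta,\qquad a=\frac{\delta}{2(2-\delta)},\qquad \theta=\rho^a,\qquad T=\Big\lfloor\frac{\log(\theta/\rho)}{\log(1+\gamma\eta\sigma_r)}\Big\rfloor .
$$

Both theorems use the following conditions, with $c=\frac1{100}$:

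$$
0<\epsilon\le\frac1d,\qquad \eta\le c\min\{\delta,1-\delta\}\frac{\sigma_r^2}{\sigma_1^3},\qquad \rho\le\rho_{\max}:=\Big(\frac{c\delta\epsilon}{\kappa}\Big)^{1/(c\delta)}. \tag{4.1}
$$

**Theorem 4.1.** *Assume (4.1) and $\sigma_{s+1}\le\gamma\sigma_s$ for $s=1,\dots,r$. There are deterministic times*

$$
T^{(1)}\le\dots\le T^{(r)}\le\frac{3\log(1/\rho)}{\eta\sigma_r}
$$

*such that, with probability at least $1-\epsilon^{k-r+1}-2e^{-d}$,*

$$
\|F_{T^{(s)}}G_{T^{(s)}}^\top-X_s\|\le\epsilon\sigma_1\qquad\text{for all }s=1,\dots,r.
$$

**Theorem 4.2.** *Assume (4.1) and $\sigma_{r+1}\le\gamma\sigma_r$. There is a deterministic time*

$$
T_*\le\min\Big\{\Big(1-\frac\delta8\Big)T,\ \frac{3\log(1/\rho)}{\eta\sigma_r}\Big\}
$$

*such that, with probability at least $1-\epsilon^{k-r+1}-2e^{-d}$,*

$$
\|F_tG_t^\top-X_r\|\le\epsilon\sigma_1\qquad\text{for all }T_*\le t\le T.
$$

For $\rho=\rho_{\max}$, both $T^{(r)}$ and $T_*$ are $O\big(\frac1{\delta\eta\sigma_r}\log\frac{\kappa}{\delta\epsilon}\big)$, the iteration complexity in [JCD]. No bound can be uniform over all smaller $\rho$, since each fixed iterate tends to zero with $\rho$. By its definition, the endpoint $T$ has the same order times $1/\gamma$. This factor, suppressed in [JCD], matters only as $\delta\to1$.

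### 4.2 Setup and proof outline for Theorem 4.2

Replacing $(X,F,G,\eta)$ by $(X/\sigma_1,F/\sqrt{\sigma_1},G/\sqrt{\sigma_1},\eta\sigma_1)$, we assume $\sigma_1=1$ and write $\sigma=\sigma_r$. Orthogonal changes of basis preserve (GD) and the law of the initialization. We may therefore write

$$
X=\begin{pmatrix}\Sigma&0\\0&\tilde\Sigma\end{pmatrix},\qquad F=\begin{pmatrix}A+B\\J\end{pmatrix},\qquad G=\begin{pmatrix}A-B\\K\end{pmatrix},
$$

where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, $\|\tilde\Sigma\|\le\gamma\sigma$, and $A,B\in\mathbb R^{r\times k}$. Empty blocks have norm zero. We omit the index $t$ when possible and mark the next iterate by $+$. Define

$$
D=\tfrac12(F^\top F-G^\top G),\qquad N=B^\top B+\tfrac12(J^\top J+K^\top K),\qquad M=A^\top A+N .
$$

Then $F^\top F=M+D$ and $G^\top G=M-D$, so the blocks of (GD) are

$$
\begin{aligned}
A_+&=A+\eta\Sigma A-\eta AM+\eta BD, &\qquad J_+&=J(I-\eta G^\top G)+\eta\tilde\Sigma K,\\
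B_+&=B-\eta\Sigma B-\eta BM+\eta AD, & K_+&=K(I-\eta F^\top F)+\eta\tilde\Sigma^\top J .
\end{aligned} \tag{4.2}
$$

The proof has two steps.

- *Step 1.* Up to time $T$, the matrix $A$ stays bounded and $B,J,K,D$ stay small (Proposition B.1).
- *Step 2.* The update of $A$ is then the symmetric step of Lemma 3.1, multiplied on the right by a matrix close to the identity. The contraction survives this perturbation (Proposition B.2).

## 5 Discussion

The proof accounts separately for the two stepsize restrictions in the explicit theorem. The condition $\eta\lesssim\gamma\sigma_r^2/\sigma_1^3$ keeps the drift of $D$ below the growth of the error envelope. The condition $\eta\lesssim\delta\sigma_r/\sigma_1^2$ keeps the second-order loss in Lemma 3.1 below the gap. We do not claim that either is necessary.

## Organization of the appendix

Appendix A states the explicit theorem and reduces everything to two inductions, which are carried out in Appendix B. Appendix C treats the random initialization and compares our constants with those of [JCD]. All proofs use the normalization of Section 4.2.

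## A Proof of Theorems 4.1 and 4.2

**Theorem A.1.** *Assume $\sigma_{r+1}\le\gamma\sigma_r$. Fix $c_\rho\in(0,1)$, and put $\alpha=c_\rho/(12d)$ and $\mu=1-\delta/8$. Suppose that*

$$
\eta\le\min\Big\{\frac{\gamma\sigma_r^2}{100\sigma_1^3},\frac{\delta\sigma_r}{20\sigma_1^2}\Big\},\qquad \theta=\rho^a\le\frac{\alpha\delta}{100\kappa}. \tag{A.1}
$$

*Then $T_*:=\big\lceil\frac1{\mu\eta\sigma_r}\log\frac1{\alpha\rho\theta}\big\rceil$ satisfies*

$$
T_*\le\Big(1-\frac{\delta}{2(1+3\gamma)}\Big)T,\qquad T_*\le\frac{3\log(1/\rho)}{\eta\sigma_r}. \tag{A.2}
$$

*With probability at least $1-4c_\rho^{k-r+1}-2e^{-d}$,*

$$
\|F_tG_t^\top-X_r\|\le6\theta\sigma_1\qquad\text{for all }T_*\le t\le T. \tag{A.3}
$$

*Proof.* By Lemma C.1, with the stated probability,

$$
\|F_0\|\le\rho,\qquad\|G_0\|\le\rho,\qquad\sigma_r(A_0)\ge\alpha\rho. \tag{A.4}
$$

This is the only use of randomness. Define

$$
\nu_t=\rho(1+\gamma\eta\sigma)^t,\qquad \zeta_t=\frac{(1-\mu\eta\sigma)^t}{\alpha\rho}.
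$$

The definition of $T$ and the inequality $\gamma\le\mu$ give

$$
\nu_t\le\theta\le\frac{\alpha\delta\sigma}{100},\qquad\nu_t\zeta_t\le\frac1\alpha\qquad(0\le t\le T). \tag{A.5}
$$

For these $t$, Propositions B.1 and B.2 show that

$$
\|A_t\|\le\tfrac65,\qquad\|B_t\|,\|J_t\|,\|K_t\|\le\theta,\qquad\|\Sigma-A_tA_t^\top\|\le\tfrac65(\zeta_t+\theta).
$$

In particular, each of $F_t,G_t$ is within $\sqrt2\,\theta$ of $A_t$ padded with zero rows. Hence

$$
\|F_tG_t^\top-X_r\|\le\tfrac65(\zeta_t+\theta)+2\cdot\tfrac65\sqrt2\,\theta+2\theta^2 .
$$

For $t\ge T_*$ we have $\zeta_t\le\theta$, and (A.3) follows.

For (A.2), put $L=\log(1/\rho)$. Using $1/\alpha\le1/(100\theta)$ and $\log(1+x)\le x$, we get

$$
T_*+1\le\frac{(1+2a)L}{\mu\eta\sigma}\le\frac{3L}{\eta\sigma},\qquad T+1\ge\frac{(1-a)L}{\gamma\eta\sigma}.
$$

Now $\frac{1+2a}{1-a}=\frac4{1+3\gamma}$ and $\frac{4\gamma}\mu=4\gamma+\frac{\gamma\delta}{2\mu}\le4\gamma+\frac\delta2$. Therefore

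$$
\frac{T_*+1}{T+1}\le\frac{4\gamma+\delta/2}{1+3\gamma}=1-\frac{\delta}{2(1+3\gamma)},
$$

which implies (A.2). ∎

*Proof of Theorem 4.2.* Take $c_\rho=\epsilon/4$. Since $a\ge\delta/4$ and $\epsilon\le1/d$, condition (4.1) gives

$$
\theta\le\Big(\frac{\delta\epsilon}{100\kappa}\Big)^2\le\frac{\delta\epsilon}{10^4d\kappa}\le\min\Big\{\frac{\alpha\delta}{100\kappa},\frac\epsilon6\Big\}.
$$

It also implies the stepsize condition in (A.1). Apply Theorem A.1. ∎

*Proof of Theorem 4.1.* Take the same $c_\rho$, and let $s\le r$. Condition (A.1) remains true with $s$ in place of $r$, since $\sigma_s\ge\sigma_r$. So does (A.4), since the first $s$ rows of $A_0$ have least singular value at least $\sigma_r(A_0)$. Thus, on the single event (A.4), conclusions (A.2) and (A.3) hold for every $s\le r$. Take $T^{(s)}=\big\lceil\frac1{\mu\eta\sigma_s}\log\frac1{\alpha\rho\theta}\big\rceil$, which is nondecreasing in $s$. ∎

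## B Induction steps

Throughout this appendix, assume (A.1) and (A.4). In particular, (A.5) holds and $\eta,\theta\le\frac1{100}$.

**Proposition B.1 (Errors).** *For $0\le t\le T$,*

$$
\|A_t\|\le\tfrac65,\qquad\|B_t\|,\|J_t\|,\|K_t\|\le\nu_t,\qquad\|D_t\|\le\tfrac12\sigma\nu_t .
$$

*Proof.* At $t=0$, use (A.4) and $\|D_0\|\le\rho^2\le\frac12\sigma\rho$. Suppose the bounds hold at some $t<T$. Then $\|N\|\le2\nu^2$, $\|M\|\le\frac32$, and $F^\top F,G^\top G\preceq2I$. We go through (4.2).

*The block $A$.* The map $s\mapsto s-\eta s^3$ is increasing on $[0,\frac65]$, so the singular value decomposition gives $\|A-\eta AA^\top A\|\le\frac65-\eta(\frac65)^3$. The remaining terms $\eta(\Sigma A-AN+BD)$ have norm at most $\eta(\frac65+3\nu^2)\le\eta(\frac65)^3$. Hence $\|A_+\|\le\frac65$.

*The blocks $J,K$.* The matrices $I-\eta G^\top G$ and $I-\eta F^\top F$ have norm at most one. Hence $\|J_+\|,\|K_+\|\le\nu+\eta\gamma\sigma\nu=\nu_+$.

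*The block $B$.* By (3.1), $\|B_+\|\le(1-\eta\sigma)\nu+\frac35\eta\sigma\nu\le\nu_+$.

*The imbalance $D$.* Write $\Delta F=F_+-F$, and similarly for the other matrices. By (GD), $F^\top\Delta F=(\Delta G)^\top G$. The first-order terms in $\Delta D$ therefore cancel, leaving

$$
\begin{aligned}
\Delta D&=\tfrac12\big[(\Delta F)^\top\Delta F-(\Delta G)^\top\Delta G\big]\\
&=(\Delta A)^\top\Delta B+(\Delta B)^\top\Delta A+\tfrac12\big[(\Delta J)^\top\Delta J-(\Delta K)^\top\Delta K\big].
\end{aligned}
$$

From (4.2), $\|\Delta A\|\le4\eta$ and $\|\Delta B\|,\|\Delta J\|,\|\Delta K\|\le4\eta\nu$. Since $\eta\le\gamma\sigma^2/100$,

$$
\|\Delta D\|\le32\eta^2\nu+16\eta^2\nu^2\le50\eta^2\nu\le\tfrac12\gamma\eta\sigma^2\nu=\tfrac12\sigma(\nu_+-\nu).
$$

Thus $\|D_+\|\le\frac12\sigma\nu_+$. ∎

**Proposition B.2 (Signal).** *For $0\le t\le T$, there is $Z_t\in\mathbb R^{k\times r}$ with*

$$
\Sigma-A_tA_t^\top=A_tZ_t,\qquad\|Z_t\|\le\zeta_t+\theta .
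$$

*Proof.* Write $P=\Sigma-AA^\top$. By (A.4), $\|P_0\|\le1$, and the pseudoinverse $A_0^\dagger$ is a right inverse of $A_0$ with norm at most $\zeta_0$. Take $Z_0=A_0^\dagger P_0$.

Suppose $Z$ has been constructed at some $t<T$. Let $\bar A=A+\eta PA$ and $\bar Z$ be as in Lemma 3.1, and put $Y=\bar A^\top+\bar Z$. Since $\eta\le\delta\sigma/20$, the lemma gives

$$
\bar AY=\Sigma,\qquad\|\bar Z\|\le\big(1-(1-\tfrac\delta{10})\eta\sigma\big)(\zeta+\theta). \tag{B.1}
$$

Also $\|P\|\le\frac32$ and $\|\bar A\|\le\frac32$, so $\|Y\|\le\zeta+2$.

By (4.2), $A_+=\bar A-\eta AN+\eta BD$. Substituting $A=\bar A-\eta PA$ and using $\bar AY\Sigma^{-1}=I$, we obtain

$$
A_+=\bar A(I-\eta E),\qquad E:=N-Y\Sigma^{-1}(BD+\eta PAN).
$$

By Proposition B.1, $\|N\|\le2\nu^2$, and both $BD$ and $\eta PAN$ have norm at most $\frac12\sigma\nu^2$. Hence $\|E\|\le\nu^2(\zeta+4)$. By (A.5),

$$
\nu^2(\zeta+8)\le\frac\theta\alpha+8\theta^2\le\frac{\delta\sigma}{80}. \tag{B.2}
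$$

In particular $\eta\|E\|\le\frac12$, and we may define

$$
Z_+=(I-\eta E)^{-1}Y-A_+^\top .
$$

Then $A_+Z_+=\bar AY-A_+A_+^\top=\Sigma-A_+A_+^\top$, as required. Moreover,

$$
Z_+-\bar Z=\eta E(I-\eta E)^{-1}Y+\eta E^\top\bar A^\top .
$$

Using $(\zeta+4)^2=\zeta(\zeta+8)+16$, then (B.2) and $32\nu^2\le\sigma\theta/3$, we find

$$
\|Z_+-\bar Z\|\le2\eta\nu^2(\zeta+4)^2\le\eta\sigma\Big(\frac\delta{40}\zeta+\frac\theta3\Big).
$$

Add this to (B.1). Since $\frac1{10}+\frac1{40}=\frac18$ and $\frac13\le1-\frac\delta{10}$,

$$
\|Z_+\|\le(1-\mu\eta\sigma)\zeta+\theta=\zeta_++\theta .
$$

This completes the induction. ∎

## C Initialization and comparison with the original statement

### C.1 The random initialization

**Lemma C.1.** *The event (A.4) has probability at least $1-4c_\rho^{k-r+1}-2e^{-d}$.*

*Proof.* An $m\times k$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt k+u$ with probability at most $e^{-u^2/2}$, for every $u\ge0$ [DS, Theorem II.13]. With $u=\sqrt{2d}$, each norm bound in (A.4) fails with probability at most $e^{-d}$.

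Next, $A_0=\rho\Gamma/(3\sqrt{2d})$ for an $r\times k$ standard Gaussian matrix $\Gamma$. Put $p=k-r+1$ and $\tau=c_\rho/\sqrt k$. It suffices to show that $\mathbb P(\sigma_r(\Gamma)\le\tau)\le4c_\rho^p$.

Following [SST], take an independent vector $g\sim\mathcal N(0,I_r)$. Given $\Gamma$, the component of $g$ along a top right singular vector of $\Gamma^\dagger$ has magnitude at least one with probability at least $\frac14$. In that case $\|\Gamma^\dagger g\|\ge1/\sigma_r(\Gamma)$.

The quantity $1/\|\Gamma^\dagger e_1\|$ is the distance from the first row of $\Gamma$ to the span of the other rows. By rotation invariance, $\|\Gamma^\dagger g\|$ therefore has the law of $\|g\|/\|h\|$, where $h\sim\mathcal N(0,I_p)$ is independent of $g$. Bounding each coordinate gives $\mathbb P(\|h\|\le u)\le u^p$. Hence

$$
\tfrac14\,\mathbb P(\sigma_r(\Gamma)\le\tau)\le\mathbb P(\|h\|\le\tau\|g\|)\le\tau^p\,\mathbb E\|g\|^p\le c_\rho^p .
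$$

The last step uses Cauchy–Schwarz and $\mathbb E\|g\|^{2p}=r(r+2)\cdots(r+2p-2)\le k^p$, which follows from the arithmetic–geometric mean inequality. ∎

### C.2 Comparison with Theorem A.1 of [JCD]

This subsection is not needed for the proofs above. It checks that nothing is lost relative to the explicit guarantee of [JCD].

*Hypotheses and probability.* Their stepsize condition is that of (A.1) with $600$ in place of $100$. One of their conditions on $\rho$ reads $\theta\le\alpha\delta/(100r\kappa)$. Their hypotheses therefore imply ours. Our probability is at least their $1-(Cc_\rho)^{k-r+1}-Ce^{-k/C}$ with $C=4$.

*Error.* Their bound is $(8+4\sqrt{2r})\theta\sigma_1$, which exceeds (A.3). Here we read the gap symbol in their displayed exponent as $1-\gamma$, which is the exponent obtained at the end of their proof.

*Window.* They guarantee a window of relative length $\frac{(3-2\gamma)\delta}{6(1+3\gamma)}$, and (A.2) gives at least this much. Their window is $[T_0,T]$, where $T_0=T_1+T_2+T_3$ is a sum of integers satisfying, with $x=\eta\sigma$,

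$$
T_1\ge\frac{\log\big(\sqrt{\delta\sigma/24}/(\alpha\rho)\big)}{\log(1+\frac{1+\gamma}2x)},\qquad T_2\ge\frac{\log\sqrt{24/\delta}}{\log(1+\frac x{10})},\qquad T_3\ge\frac{\log(3/\theta)}{-\log(1-\frac32x)} .
$$

All three numerators are positive. Since $\frac2{1+\gamma}=1+2a\le2$ and $-\log(1-\frac32x)\le\frac74x\le2\mu x$,

$$
x(T_1+T_2)\ge(1+2a)\log\frac{\sqrt\sigma}{\alpha\rho},\qquad\mu xT_3\ge\frac{aL}2,
$$

where $L=\log(1/\rho)$. Using $\mu(1+2a)=1+\frac32a\le2$ and then $\sigma\ge\theta$, we obtain

$$
\mu xT_0\ge(1+2a)L+\log\frac\sigma\alpha\ge\log\frac1{\alpha\rho\theta}.
$$

Thus $T_0\ge T_*$, and (A.3) holds throughout their window.
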